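\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,times,booktabs,paralist,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\supp}{\mathrm{support}}

\begin{document}

\title{How to Split One Coin:\\ A Universality Theorem for Cumulative Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In participatory budgeting with cumulative votes each voter splits one coin among the projects. Skowron, Slinko, Szufa, and Talmon proposed four proportional rules for this setting, all based on transferring surpluses. We fix all ballots but one, and ask what the set of ballots with which the last voter gets a given project funded can look like. We assume exact arithmetic and a tie-breaking order given with the election. For each of the four rules we show that, up to a rational change of coordinates, these sets are exactly the semialgebraic sets defined over $\Q$. Consequently, (1)~deciding whether the voter has a successful real ballot is $\exists\R$-complete, and (2)~deciding whether she has a successful rational ballot is equivalent to Hilbert's tenth problem over $\Q$. By recent results in number theory, the latter question is therefore undecidable, even for bounded numbers of voters and projects. We also show that a project can gain and lose funding exponentially many times as one voter moves her coin towards it.
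\end{abstract}

\section{Introduction}

Cumulative voting is an old device for protecting minorities. It was used to elect the Illinois House of Representatives for over a century, and shareholders still use it to elect boards. Its weakness is that voters must calculate: a group that spreads its votes too thinly, or piles too many on one candidate, wastes them. For Participatory Budgeting (PB), Skowron et al.~\cite{ssst} proposed to let the rule do this work. Each voter splits a coin among the projects, and whenever a project is funded, its surplus moves on to the other projects of its supporters, as in the Single Transferable Vote (STV). They singled out four such Cumulative-STV (CSTV) rules, called EwT, EwTC, MT, and MTC, and proved that all four are proportional.

Proportionality tells a group how to obtain projects that it can afford. It says nothing to a voter who wants a project that she cannot afford. Putting her whole coin on that project need not be best, since the CSTV rules are not monotone~\cite{ssst}. Suppose that she knows all the other ballots. Unlike a ranking, her ballot ranges over a continuum, and the ballots that get her project funded form a subset of a simplex. We call it her \emph{winning set}. Which sets can arise in this way? In particular, if she can succeed at all, can she succeed by cutting her coin into finitely many equal tokens?

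For the greedy rules of~\cite{ssst} the winning set is a finite union of polyhedra, and tokens suffice. For the CSTV rules we show that every semialgebraic set over $\Q$ is a winning set, up to a rational change of coordinates, and that nothing else is (Theorem~\ref{thm:main}). It follows that:
\begin{inparaenum}[(1)]
\item the only winning ballot may be irrational, of any algebraic degree;
\item deciding whether a winning ballot exists is complete for the existential theory of the reals; and
\item deciding whether some number of tokens suffices is equivalent to Hilbert's tenth problem over $\Q$.
\end{inparaenum}
The last problem has recently been shown to be undecidable~\cite{openai,bb}. Table~\ref{tab} summarizes the comparison.

These results concern the rules with exact arithmetic, and they rely on exact ties, resolved by a fixed order of the projects. They place no restriction on the voter's ballot, and this is the main difficulty in the proof. We build an election that checks polynomial constraints, but the voter could cheat on any check by putting a little money directly on the projects that perform it. We therefore design the election so that she must spend her whole coin before the checks begin.

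Our second theorem needs no change of coordinates. A voter who gradually moves her coin from one project to another can make the latter gain and lose funding $2^{\Omega(m)}$ times, where $m$ is the number of projects (Theorem~\ref{thm:alt}).

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
 & GS, GSC, GE & EwT, EwTC, MT, MTC\\
\midrule
Winning sets & unions of polyhedra & all semialgebraic sets$^{*}$\\
Is there a real winning ballot? & in NP & $\exists\R$-complete\\
Is there a rational one? & in NP & undecidable$^{\dagger}$\\
\bottomrule
\end{tabular}
\caption{The task of a single voter. $^{*}$Over $\Q$, up to rational equivalence. $^{\dagger}$Using \cite{openai} or \cite{bb}.}
\label{tab}
\end{table}

\section{Related Work}

The rules we study are due to Skowron et al.~\cite{ssst}; for a survey of PB see Rey et al.~\cite{survey}. Skowron et al.\ show by small examples that the rules fail support monotonicity, which parallels the classic observation of Doron and Kronick~\cite{dk} for STV. Their axiom Weak-PR asks whether a group has ballots that get given projects funded, but only for projects within the group's share of the budget.

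The complexity of manipulation was first studied by Bartholdi et al.~\cite{btt}. The closest result to ours is that of Bartholdi and Orlin~\cite{bo}, who proved that manipulating single-winner STV is NP-complete for one voter. Meir et al.~\cite{meir} studied manipulation of cumulative voting without transfers. Blom et al.~\cite{blom} compute margins of victory for multiwinner STV, where fractional transfers lead to nonlinear constraints. In all these works a voter has finitely many possible ballots. We know of no published voting rule for which manipulation by one voter was shown to be $\exists\R$-complete or undecidable.

Universality theorems go back to Mn\"ev~\cite{mnev}, and Datta~\cite{datta} proved one for Nash equilibria. For the class $\exists\R$ see Schaefer and \v{S}tefankovi\v{c}~\cite{ss}. The link between universality and Hilbert's tenth problem over $\Q$ is known from combinatorial geometry~\cite{sturmfels}. Our algebraic preprocessing uses standard ideas from this area. In particular, shrinking all variables into a small range and obtaining squares from reciprocals appear in the work of Abrahamsen et al.~\cite{aam}; see also~\cite{ms}. What is new here is the realization of such constraints by surplus transfers, against a voter who is free to interfere anywhere.

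Hilbert's tenth problem over $\Q$ asks whether a given integer polynomial has a rational zero. A 2026 preprint of OpenAI~\cite{openai} proves it undecidable, and a preprint of Bhargava and Burungale~\cite{bb} proves the stronger statement that $\Z$ is Diophantine over $\Q$. We use these results only for the undecidability claims in Corollary~\ref{cor:rat}.

\section{Formal Model}

There is a set $P$ of $m$ projects with costs $c(p)\in\mathbb{N}$, a budget limit $L$, and $n$ voters. A \emph{ballot} is a function $v\colon P\to\R_{\ge0}$ with $\sum_p v(p)=1$, and it \emph{supports} $p$ if $v(p)>0$. For $P'\subseteq P$ we write $v(P')=\sum_{p\in P'}v(p)$. A rule selects projects of total cost at most $L$, and breaks ties by a fixed order of the projects.

An \emph{instance} consists of the projects with their costs and tie-breaking order, the budget limit, a \emph{target} $p^*\in P$, and rational ballots of $n-1$ \emph{fixed} voters, listed one by one. The remaining voter is \emph{free}.

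\begin{definition}[Winning set]
The \emph{winning set} of an instance under a given rule is the set of ballots of the free voter for which the rule selects $p^*$.
\end{definition}

A subset of $\R^d$ is \emph{semialgebraic over $\Q$} if it is defined by a Boolean combination of polynomial inequalities with rational coefficients. Every such set is defined by a \emph{formula} of the following form: a conjunction of clauses, each a disjunction of atoms $f\le0$ or $f<0$, where the polynomials $f$ are built from variables and rational constants by additions and multiplications. The \emph{length} of a formula is the number of its variables, constants, operations, and atoms. A constant counts as one, whatever its bit size.

\begin{definition}[Rational equivalence]
Two sets are \emph{rationally equivalent} if there are mutually inverse maps between them whose coordinates are quotients of polynomials over $\Q$, with denominators that do not vanish on the respective sets.
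\end{definition}

Such maps are homeomorphisms. They also preserve the field generated by the coordinates of a point, so they match rational points with rational points.

\section{Greedy Rules}

The greedy rules GS, GSC, and GE of~\cite{ssst} rank the projects by total support, by support over cost, and by support minus cost, respectively. They then go down the ranking and select each project that still fits.

\begin{proposition}
For GS, GSC, and GE, every winning set is a finite union of sets defined by strict and weak linear inequalities over $\Q$. If it is nonempty, then it contains a rational ballot of polynomial size.
\end{proposition}

\begin{proof}
The outcome depends only on the ranking. Each priority is an affine function of the free ballot, so the ballots that produce a given ranking are the solutions of a linear system of polynomial size.
\end{proof}

\section{Cumulative Single Transferable Vote (CSTV) Rules}

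In this section we recall the rules and describe the elections used in all our constructions.

\subsection{The Rules}\label{sec:rules}

Each voter starts with $L/n$ coins.\footnote{As in the informal description and the proofs in~\cite{ssst}, the value of a coin is fixed at the start. It is not rescaled when the remaining budget decreases.} Let $R$ be the set of remaining projects. A voter with ballot $v$ who holds $b$ coins places $b\,v(p)/v(R)$ of them on each $p\in R$ (and none if $v(R)=0$). The total placed on $p$ is $\supp(p)$, and $p$ is \emph{eligible} if $\supp(p)\ge c(p)$.

If some project is eligible, then the rule selects the eligible project of the highest priority. The priority is the excess $\supp(p)-c(p)$ for EwT and MT, and the ratio $\supp(p)/c(p)$ for EwTC and MTC. Supporters of $p$ who support no other remaining project pay all their coins. Each other supporter pays a fraction $\gamma_p$ of the coins that she placed on $p$. The \emph{rate} $\gamma_p$ makes the payments sum to $c(p)$; it is $0$ if the former voters already cover the cost. Then $p$ leaves $R$. Observe that this step never decreases the amount that a voter places on a remaining project.

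If no project is eligible, then EwT and EwTC eliminate a project, while MT and MTC move coins to a project to make it eligible. Finally, a postprocedure spends the leftover budget. In our constructions the fate of the target is decided before any of these procedures is invoked. For upper bounds we only need that the whole count takes polynomially many arithmetic operations and comparisons, which is immediate from the definitions in~\cite{ssst}.\footnote{The scaling loop of MT and MTC may only converge, in which case we take its limit. There, a supporter who holds $b_j$ coins and had placed $x_j$ on the project places $\min(b_j,tx_j)$, where $t$ makes the total equal to the cost. One finds $t$ by sorting the ratios $b_j/x_j$.}

\begin{example}
Let $L=n=5$. Four voters put $3/4$ on a project $g$ of cost $2$, and $1/4$ on a project $h$. The free voter puts $w<1$ on $g$ and the rest on a third project. If $g$ is selected first, then its rate is $2/(3+w)$, and she pays $\pi=2w/(3+w)$. The support of $h$ becomes $2+\pi$. Thus, she influences a project that she does not support. The effect is nonlinear in her ballot, but linear in her payment. \qed
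\end{example}

\subsection{Networks of Projects}

A \emph{network} consists of an integer $q\ge1000$, an acyclic directed multigraph with between $2$ and $q$ nodes and at most $q/200$ arcs, a rational \emph{base} $a_g\in[3q,4q]$ for each node $g$, and a tie-breaking order of the nodes. We set
\[
\epsilon=q^{-2},\qquad \alpha=1-\epsilon,\qquad \kappa=200\alpha^2\in(199.9,\,200).
\]
The instance of a network has a project of cost $q$ for each node, the target $p^*$, and a \emph{sink} $z$. The fixed voters are as follows.
\begin{description}
\item[Wires.] For each arc $h\to g$ there are $200$ voters who put $\alpha$ on $h$, $\alpha\epsilon$ on $g$, and $\epsilon^2$ on $z$.
\item[Listeners.] For each node $g$ there are $q$ voters who put $\alpha$ on $g$ and $\epsilon$ on $p^*$.
\item[Ballast.] Wires and listeners put at most $2q$ on a node $g$, and so fall short of $a_g$ by some $\Delta\in[q,4q]$. There are $\lceil2\Delta\rceil$ voters who put $\Delta/\lceil2\Delta\rceil$ on $g$ and the rest on $z$.
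\end{description}
We let $L=n$, so each voter has one coin. The fixed voters initially place exactly $a_g$ on each node $g$, and at least $2q$ on $z$. Define recursively, with sums over arcs taken with multiplicity,
\[
W_g=a_g+\kappa\sum_{h\to g}\Big(1-\frac{q}{W_h}\Big)\in[3q,5q],
\qquad
S^*=\sum_g q\Big(1-\frac{\alpha q}{W_g}\Big).
\]
If there are $M$ nodes, then we set $c(p^*)=\lfloor S^*\rfloor$ and $c(z)=n+1-qM-c(p^*)$. Thus, after paying for all nodes, the budget is one coin short of funding both $p^*$ and $z$.

Nodes are always eligible, so we can select and pay for them in any prescribed order. Every fixed voter supports $p^*$ or $z$, and hence pays at the rate $\gamma_g$. If the fixed voters place $X_g$ on $g$ when it is selected, and the free voter pays $\pi_g$, then
\begin{equation}\label{eq:rate}
\gamma_g=\frac{q-\pi_g}{X_g}.
\end{equation}
Suppose that $h$ is selected before $g$. A wire of an arc $h\to g$ then keeps $\alpha(1-\gamma_h)$ of the coins that she placed on $h$, and moves an $\alpha$ fraction of them to $g$. So the arc raises the support of $g$ by $\kappa(1-\gamma_h)$, which we call its \emph{boost}. If $g$ is selected before $h$, then the wire's amount on $h$ rises by at most $\epsilon$. Hence $3q\le X_g\le5q+1$, all rates lie in $[1/6,1/3]$, and all boosts lie in $(133,200)$.

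An order of the nodes is \emph{topological} if $h$ precedes $g$ for every arc $h\to g$. As long as no node has been selected before one of its in-neighbors, every remaining node satisfies
\begin{equation}\label{eq:supp}
\supp(g)=a_g+\sum_{\substack{h\to g\\ h\text{ selected}}}\kappa(1-\gamma_h)+(\text{the free voter's coins on }g).
\end{equation}

\begin{lemma}\label{lem:order}
For every ballot of the free voter, each of the four rules first selects all the nodes, always taking one with the largest support. It funds $p^*$ if and only if the resulting order is topological.
\end{lemma}

\begin{proof}
We first analyze an arbitrary prescribed order of the nodes.

\textbf{The reference ballot}: Suppose that the free voter supports only $z$, and let $U_g\ge a_g$ be the support of $g$ when it is selected. If the order is topological, then $U_g=W_g$ by~\eqref{eq:supp}. In general, as there are at most $q$ wires,
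\[
U_g\le a_g+\frac1q+\kappa\sum_{\substack{h\to g\\ h\text{ before }g}}\Big(1-\frac{q}{U_h}\Big).
\]
By induction along the order, $U_g\le W_g+2/q$. Indeed, if this holds for $h$, then $q/W_h-q/U_h\le2/(9q^2)$, and these errors add at most $2/(9q)$ to the right-hand side. If $g$ precedes one of its in-neighbors, then a term greater than $133$ is missing from the sum, so $U_g\le W_g-132$.

After all nodes are selected, the listeners of $g$ place $q(1-\alpha q/U_g)$ on $p^*$. Thus,
\[
\supp(p^*)-S^*=\sum_g\frac{\alpha q^2(U_g-W_g)}{U_gW_g}.
\]
The positive terms sum to at most $2/9$. The negative terms sum to at least $-q/9$, because $\sum_g(W_g-a_g)\le q$. If the order is not topological, then some term is at most $-132\alpha/25<-5$. So the final support of $p^*$ equals $S^*$ for a topological order, and lies in $[S^*-q/9,\,S^*-4]$ otherwise.

\textbf{An arbitrary ballot}: We claim that at each step every fixed voter holds at least as many coins as under the reference ballot. If this is true before $g$ is selected, then $X_g\ge U_g$, so $\gamma_g\le q/U_g$ by~\eqref{eq:rate}, and it remains true afterwards. The extra coins of the fixed voters sum to what the free voter has paid so far. Together with her own remaining coins they amount to one coin. So her ballot raises the final support of $p^*$ by a number in $[0,1]$. This support is therefore in $[c(p^*),\,c(p^*)+2]$ for a topological order, and in $[c(p^*)-q/9,\,c(p^*)-2]$ otherwise.

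\textbf{The actual count}: After all nodes are selected, the remaining coins lie on $p^*$ and $z$, so
\begin{equation}\label{eq:end}
\supp(p^*)+\supp(z)=c(p^*)+c(z)-1.
\end{equation}
Hence the final excess of each of these two projects is below $q$. Both cost at least $q$: we have $S^*\ge4q/3$, and $c(z)\ge2q-q/9$ by~\eqref{eq:end}. Supports never decrease, so at every earlier step of every order, $p^*$ and $z$ have excess below $q$ and ratio below $2$. A node has excess at least $2q$ and ratio at least $3$. Thus the rule selects the nodes first and, as their costs are equal, it compares them by support.

If the order is topological, then by~\eqref{eq:end} the target is now the only eligible project, and it is selected. Otherwise $z$ is the only eligible project. After it is selected, the remaining budget is $c(p^*)-1$, so $p^*$ is never funded.
\end{proof}

\section{Winning Sets of the CSTV Rules}

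We can now answer our main question.

\begin{theorem}\label{thm:main}
For each of EwT, EwTC, MT, and MTC:
\begin{enumerate}
\item[(a)] Every winning set is semialgebraic over $\Q$.
\item[(b)] Every set $S$ that is semialgebraic over $\Q$ is rationally equivalent to the winning set of some instance.
\end{enumerate}
The instance in (b) is the same for all four rules. All its projects but two have the same cost, and each fixed voter supports at most three projects. Given a formula of length $\ell$ for $S$, the instance can be built in polynomial time, and its numbers of projects and voters are bounded by a polynomial in $\ell$.
\end{theorem}

Part~(a) holds because the count is a bounded sequence of arithmetic operations and comparisons. We prove part~(b) in three steps. We simplify the formula, we force the free voter to spend her coin on designated projects, and we test the simplified formula on her payments.

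\subsection{A Normal Form}

Fix a rational $\delta\in(0,1/2]$. A \emph{linear term} is a sum of variables, possibly repeated, and of a rational constant of absolute value at most $\delta$.

\begin{lemma}\label{lem:normal}
The set $S$ is rationally equivalent to the solution set of a system $\Psi$ in variables $x_1,\dots,x_k$ that consists of:
\begin{inparaenum}[(i)]
\item equations between linear terms, one of which is $\sum_ix_i=0$;
\item equations $x_c=-x_a^2$, each accompanied by an equation $x_a+x_b=0$; and
\item clauses whose atoms have the form $x_j\le0$ or $x_j<0$.
\end{inparaenum}
Every solution satisfies $|x_i|\le2k\delta$ for all $i$. The system has $O(\ell)$ symbols, and only its constants depend on $\delta$ and on the constants of the formula.
\end{lemma}

\begin{proof}
Introduce a variable for each variable, constant, and operation of the formula. This gives an equivalent set of vectors $y$, defined by equations $y_a=\rho$ with $\rho\in\Q$, $y_a+y_b=y_c$, and $y_ay_b=y_c$, and by clauses as in~(iii).

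Next, put $\tau=\delta/(1+\|y\|^2)$ and $Y=\tau y$. This is a rational equivalence, with inverse $y=Y/\tau$, between the whole space and the punctured sphere
\[
(\tau-\delta/2)^2+\|Y\|^2=\delta^2/4,\qquad\tau>0.
\]
The clauses and additions keep their form, and a multiplication becomes $Y_aY_b=\tau Y_c$. An equation $y_a=\rho$ becomes $Y_aU=\tau V$, where $U$ and $V$ are new variables fixed by $U=\delta/(1+|\rho|)$ and $V=\rho\delta/(1+|\rho|)$. All variables so far have absolute value at most $\delta$.

By the identity $4uu'=(u+u')^2-(u-u')^2$, each quadratic equation is a linear equation between squares of affine forms. For each of these forms $u$ we add variables equal to $u$, $-u$, and $-u^2$; they have absolute value at most $2\delta$. We add a variable equal to $-\tau$, to write $\tau>0$ as a clause. Finally, we add a variable equal to minus the sum of all the others. Every added variable is a polynomial in the earlier ones, so rational equivalence is preserved.
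\end{proof}

\subsection{Restricting the Free Voter}

Below, $q$ is a multiple of $800k$ that is \emph{large}, meaning that it exceeds a suitable fixed polynomial in $\ell$. We set
\begin{gather*}
\sigma=\tfrac1{12},\qquad\mu=400k,\qquad N=\frac{q}{2\mu},\qquad r=2\mu k,\qquad\beta=\tfrac34\kappa,\\
\Lambda=4q+200\mu k+1,\qquad
\Lambda'=4q+\kappa\mu k\Big(1-\frac q\Lambda\Big)+\frac{\kappa\mu\sigma}{\Lambda}.
\end{gather*}
Note that $4q<\Lambda'<\Lambda\le5q$. The first part of our network, the \emph{entrance}, has the following nodes.

\begin{center}
\begin{tabular}{lll}
\toprule
Node & Base & Incoming arcs\\
\midrule
guards $\Gamma_1,\dots,\Gamma_N$ & $4q$ & none\\
inputs $I_1,\dots,I_k$ & $\Lambda-(N+r)\beta$ & one from each guard, $r$ more from $\Gamma_N$\\
$G$ & $4q$ & $\mu$ from each input\\
$H$ & $\Lambda'-r\beta$ & $r$ from $\Gamma_N$, one from $G$\\
$C$ & $3.6q$ & none\\
$D$ & $3.6q+1-\sigma$ & one from $C$\\
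\bottomrule
\end{tabular}
\end{center}

The tie-breaking order starts with $\Gamma_1,\dots,\Gamma_N,G,H,C,D$. Since $r\beta>299\mu k$, we have $\Lambda-r\beta<4q-1$. Since $N\beta<0.2q$, the bases of the inputs and of $H$ lie in $[3.7q,4q]$. The entrance has $Nk=q/800$ arcs, plus a number of arcs that is polynomial in $k$. Each further node $g$ will receive arcs only from the inputs and from other further nodes, and will satisfy $a_g+200\,\mathrm{indeg}(g)<3.6q$.

Intuitively, $C$ beats $D$ only if the free voter has paid at most $\sigma$ so far, and $G$ beats $H$ if she has paid at least $\sigma$ for the inputs. She could instead help $G$ directly. But then she must help each guard just as much, and this costs more than it saves.

We write $v$ for her ballot and $\pi_i$ for her payment for $I_i$. We call $v$ \emph{admissible} if it supports $C$, supports no other project except for inputs, and results in $\sum_i\pi_i=\sigma$.

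We will use the following observation. Suppose that $v(C)>0$ and that she pays at most $\sigma$ before $C$ is selected. She pays at least $v(h)/6$ for each node $h$ selected before $C$, so these nodes have total weight at most $6\sigma=1/2$. Hence, until $C$ is selected, every remaining project $g$ satisfies
\begin{equation}\label{eq:two}
v(g)\le(\text{her coins on }g)\le2v(g).
\end{equation}

\begin{lemma}\label{lem:entrance}
If the nodes are selected in a topological order, then $v$ is admissible. Conversely, suppose that $v(C)>0$ and that $v$ supports only $C$ and inputs. Then the rule selects the guards, and then the inputs in order of nonincreasing weight, with $\gamma_{I_i}=(q-\pi_i)/\Lambda$. If $v$ is admissible, then it continues with $G,H,C,D$.
\end{lemma}

\begin{proof}
\textbf{The converse}: Until $\Gamma_N$ is selected, the remaining guards and $G$ have support $4q$, and all other nodes have less. So the guards are selected in order, each at rate $1/4$, and each of their arcs has boost $\beta$. The fixed voters now place $\Lambda$ on each input and $\Lambda'$ on $H$, while the support of $G$ stays below $\Lambda$. So the inputs come next, ordered by the free voter's weights. By \eqref{eq:rate} and~\eqref{eq:supp}, $G$ then has support $\Lambda'+\kappa\mu(\sum_i\pi_i-\sigma)/\Lambda$. For an admissible ballot, $G$ ties with $H$ and wins the tie, and $H$ follows. The free voter has $1-\sigma$ coins left, all on $C$. So $C$ ties with $D$ and wins the tie, and $D$ follows.

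\textbf{The first claim}: Suppose that the order is topological. The support of $C$ never exceeds $3.6q+1$, so the guards, the inputs, $G$, and $H$ all precede $C$. Since $C$ precedes $D$, the free voter has at least $1-\sigma$ coins on $C$ when it is selected. So she pays at most $\sigma$ before that, and \eqref{eq:two} applies. Let $\pi_\Gamma$ and $\pi_I$ be her total payments for the guards and for the inputs, so that $\pi_\Gamma+\pi_I\le\sigma$. Let $u$ be her amount on $G$ when $G$ is selected.

Each guard $\Gamma_j$ is selected before all inputs, and hence before $G$ receives any boost. The two have the same base, so $v(\Gamma_j)\ge v(G)\ge u/2$. She pays at least $v(\Gamma_j)/6$ for $\Gamma_j$, and thus
\begin{equation}\label{eq:guards}
\pi_\Gamma\ge Nu/12.
\end{equation}

By~\eqref{eq:rate}, an arc out of $\Gamma_j$ has boost $\beta+\kappa\pi_{\Gamma_j}/(4q)$. There are at most $q/200$ arcs. So the fixed voters place $\Lambda+e_i$ on $I_i$, where $e_i\ge0$ and $\sum_ie_i\le\pi_\Gamma/4$. Consequently,
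\[
1-\gamma_{I_i}=1-\frac{q-\pi_i}{\Lambda+e_i}\le1-\frac q\Lambda+\frac{\pi_i+e_i}{\Lambda}.
\]
When $G$ is selected, its support is $4q+u+\kappa\mu\sum_i(1-\gamma_{I_i})$. This is at least the support of $H$, which is at least $\Lambda'$. Together with~\eqref{eq:guards} this gives
\[
u\;\ge\;\frac{\kappa\mu}{\Lambda}\Big(\sigma-\pi_I-\frac{\pi_\Gamma}4\Big)
\;\ge\;\frac{\kappa\mu}{\Lambda}\cdot\frac{3\pi_\Gamma}4
\;\ge\;\frac{\kappa\mu N}{16\Lambda}\,u.
\]
Now $\kappa\mu N=\kappa q/2>80q\ge16\Lambda$, so $u=0$. The same chain then gives $\pi_\Gamma=0$ and $\pi_I=\sigma$. Hence she pays nothing for any other node selected before $C$, so she supports no such node. She has exactly $1-\sigma$ coins when $C$ is selected, and all of them are on $C$. So she supports no project that remains after $C$.
\end{proof}

The next lemma lets us use the payments as coordinates. We call $\pi\in\R^k$ \emph{steep} if $\sum_i\pi_i=\sigma$, $\pi_k>0$, and $\pi_i>2\pi_{i+1}$ for all $i<k$.

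\begin{lemma}\label{lem:coord}
The map $v\mapsto\pi$ is a rational equivalence between the admissible ballots with steep payments and the steep vectors.
\end{lemma}

\begin{proof}
Let $v$ be admissible, and let $w_i$ be her amount on $I_i$ when it is selected. Then $\pi_i=qw_i/(\Lambda+w_i)$, which is an increasing concave function of $w_i$ that vanishes at $0$. If $I_j$ precedes $I_i$, then $w_i\le2v(I_i)\le2v(I_j)\le2w_j$ by~\eqref{eq:two}, so $\pi_i\le2\pi_j$. Thus, steep payments force the order $I_1,\dots,I_k$. For this order, writing $b_i=1-\sum_{j<i}\pi_j$, we have
\begin{equation}\label{eq:coord}
w_i=\frac{\Lambda\pi_i}{q-\pi_i},\qquad
v(I_i)=\frac{w_i}{b_i}\Big(1-\sum_{j<i}v(I_j)\Big).
\end{equation}
These equations recursively express $v$ in terms of $\pi$, and $\pi$ in terms of $v$, by rational functions with positive denominators.

Now let $\pi$ be any steep vector. Define $v$ by~\eqref{eq:coord}, with the remaining weight on $C$. Since $\pi_i<w_i\le6\pi_i\le1/2<b_i$, all these weights are positive. Moreover,
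\[
\frac{v(I_{i+1})}{v(I_i)}=\frac{w_{i+1}}{w_i}\cdot\frac{b_i-w_i}{b_i-\pi_i}<1.
\]
By Lemma~\ref{lem:entrance} the inputs are selected in the order $I_1,\dots,I_k$. So the payments are $\pi$, and $v$ is admissible.
\end{proof}

\subsection{Testing the Constraints}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\pi^0$ be the vector with $\sum_i\pi^0_i=\sigma$ and $\pi^0_i=3\pi^0_{i+1}$. Put
\[
A=3.5q,\qquad B=3.4q,\qquad\delta=\frac{\kappa\pi^0_k}{20kA\Lambda},
\]
and take the system $\Psi$ of Lemma~\ref{lem:normal}. (The number $k$ does not depend on $\delta$.) With an admissible ballot we associate the point
\[
x_i=\frac{\kappa(\pi_i-\pi^0_i)}{A\Lambda}.
\]
We always have $|Ax_i|\le5/q$. Every solution $x$ of $\Psi$ corresponds to a vector $\pi$ with $\sum_i\pi_i=\sigma$ and $|\pi_i-\pi_i^0|\le\pi^0_k/10$, and such a vector is steep. By Lemmas~\ref{lem:order}--\ref{lem:coord}, it now suffices to extend the entrance so that, for an admissible ballot, the order is topological if and only if $x$ solves $\Psi$. After $C$ is selected, the free voter has no coins left.

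\textbf{Reading the variables}: An arc out of $I_i$ has boost $\beta_i+Ax_i$, where $\beta_i=\kappa(1-(q-\pi_i^0)/\Lambda)$. For each $i$ we add a node $J_i$ with base $A-\beta_i$ and one arc from $I_i$. It is selected with support $A(1+x_i)$. So an arc out of $J_i$ has boost
\[
\beta_A+\frac{\kappa q}{A}\,\varphi(x_i),\qquad\text{where }\beta_A=\kappa\Big(1-\frac qA\Big)\text{ and }\varphi(x)=\frac{x}{1+x}.
\]
For $|x|<1$ we have $\varphi(x)+\varphi(-x)=2\varphi(-x^2)$, and $\varphi$ is injective. Hence, given $x_b=-x_a$, the equation $x_c=-x_a^2$ is equivalent to
\[
\varphi(x_a)+\varphi(x_b)=\varphi(x_c)+\varphi(x_c).
\]
We call the two sides of this equation \emph{curved terms}. Now $\Psi$ is a conjunction of \emph{tests} of the form
\[
t_0\rhd_1t_1\ \vee\ \dots\ \vee\ t_0\rhd_st_s,\qquad\rhd_j\in\{\ge,>\},
\]
whose terms are all linear or all curved. Indeed, an equation is a pair of tests with $s=1$, and a clause is a test with $t_0=0$.

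\textbf{Evaluating the terms}: For each test we add new nodes $T_0,\dots,T_s$, where $T_j$ initially has base $B$. If $t_j$ is linear with constant $\rho$, then we add $A\rho$ to the base. For each occurrence of $x_i$ in it we add an arc from $I_i$ and subtract $\beta_i$ from the base. If $t_j$ is curved, then for each occurrence of $\varphi(x_i)$ we add an arc from $J_i$ and subtract $\beta_A$ from the base. Once its in-neighbors are selected, $T_j$ has support $B+At_j$ in the first case and $B+(\kappa q/A)t_j$ in the second. For large $q$ this lies in $[B-1,B+1]$. In the tie-breaking order we put $T_0$ before $T_j$ exactly when $\rhd_j$ is $\ge$.

\textbf{Evaluating the disjunction}: Let $\beta_B=\kappa(1-q/B)$. For each test we add a node $K$ with base $B+3-2s\beta_B$, one arc from $T_0$, and two arcs from each of $T_1,\dots,T_s$. Each of these arcs has boost within $23/q$ of $\beta_B$, so for large $q$ their total deviation is below $1$.

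The nodes $J_i$ have supports close to $A$, so they are selected right after $D$, before all nodes of the tests. From then on, as long as the order has respected all arcs, we have:
\begin{itemize}
\item The supports of the nodes $T_j$ do not change. So $T_0$ is selected ahead of $T_j$ if and only if $t_0\rhd_jt_j$.
\item While one of $T_1,\dots,T_s$ remains, $K$ has received at most $2s-1$ boosts. Its support is at most $B+4-\beta_B<B-1$, so it is not selected.
\item Once $T_1,\dots,T_s$ are all selected, $K$ has support at least $B+2$. So it is selected ahead of $T_0$, if $T_0$ still remains.
\end{itemize}
If a test holds, then $T_0$ is not the last of $T_0,\dots,T_s$, and $K$ comes after all its in-neighbors. If it fails, then $K$ precedes $T_0$, unless some other arc was violated earlier. Thus the order is topological if and only if all tests hold.

\textbf{Size}: The number of nodes and arcs outside the entrance is $O(\ell)$, and does not depend on $q$. So some $q$ polynomial in $\ell$ makes all bases lie in $[3q,4q]$ and meets all the other requirements above. There are $O(q^2)$ voters. Every directed path has at most four arcs, so the numbers $W_g$ and $S^*$ have polynomial bit size and can be computed in polynomial time.
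\end{proof}

\subsection{Consequences}

The following corollaries hold for each of the four rules. The first shows that tokens do not always suffice.

\begin{corollary}
For every real algebraic number $\theta$ there is an instance with exactly one winning ballot, and the weights of this ballot generate the field $\Q(\theta)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $S=\{\theta\}$, defined by the minimal polynomial of $\theta$ and an isolating interval.
\end{proof}

\begin{corollary}
Deciding whether the free voter has a real winning ballot is $\exists\R$-complete.
\end{corollary}

\begin{proof}
Deciding whether a system of polynomial equations has a real solution is $\exists\R$-complete~\cite{ss}, and Theorem~\ref{thm:main} reduces it to our problem. For membership, we use the fact that a problem is in $\exists\R$ if a real witness for it can be verified in polynomial time on a real RAM~\cite{ehm}. The count is such a verification.
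\end{proof}

For the last corollary, recall that $\Z$ being \emph{Diophantine over $\Q$}~\cite[Theorem~A]{bb} means that there is an integer polynomial $f$ such that a rational number $t$ is an integer if and only if $f(t,\cdot)$ has a rational zero.

\begin{corollary}\label{cor:rat}
Deciding whether the free voter has a rational winning ballot is Turing equivalent to Hilbert's tenth problem over $\Q$. By~\cite{openai} it is therefore undecidable. By~\cite{bb} it remains undecidable when the numbers of projects and voters are bounded by a suitable absolute constant.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}(b), applied to the zero set of a polynomial, gives one reduction. For the other, we compute a formula for the winning set by unfolding the count. Over $\Q$, an inequality can be replaced by an equation in additional variables, since the nonnegative rationals are the sums of four squares. Products and sums of squares then combine the equations into one.

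By Matiyasevich's theorem~\cite{mat}, there is an integer polynomial $F$ such that it is undecidable, given $t\in\mathbb{N}$, whether $F(t,\cdot)$ has an integer zero. Adding an equation $f=0$ for each unknown gives a system that has a rational solution exactly when such a zero exists. The number $t$ enters this system as a constant, so the length of the system does not depend on $t$. By Theorem~\ref{thm:main}, the numbers of projects and voters are bounded.
\end{proof}

In particular, no computable function of the instance bounds the number of tokens that a voter needs when some number suffices. The contrast with real ballots is sharp. For fixed $m$ and $n$, quantifier elimination turns the existence of a real winning ballot into a fixed list of polynomial inequalities in the input, which can be checked in polynomial time.

\section{Support Monotonicity}

Support monotonicity~\cite{ssst} requires that a funded project stays funded when a voter moves weight to it from other projects. We show that it can fail exponentially often along a single such move. The idea is to make the transfers double an angle repeatedly, as in the recursion for Chebyshev polynomials.

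\begin{theorem}\label{thm:alt}
For every $d\ge1$ there is an instance with $12d+7$ projects and $O(d^2)$ voters, and a project $g$, with the following property. Let the free voter put $\theta$ on $p^*$ and $1-\theta$ on $g$. Then there are $2^{d-1}+1$ increasing rational values of $\theta$ at which $p^*$ is alternately funded and not funded, under each of EwT, EwTC, MT, and MTC.
\end{theorem}

\begin{proof}
We build a network with $q=20000(d+2)$ and layers $0,\dots,d+1$. Nodes of layer $t$ have base $a_t=4q-2000(t+1)$, with one exception below. Each node has at most eight incoming arcs. All arcs go from one layer to the next, except for one arc inside the last layer. By~\eqref{eq:supp}, the layers are selected one after another. We let $\theta$ range over $[1/2,1]$.

A \emph{rail} is a multiset of four nodes of one layer. \emph{Connecting} it to a node means adding an arc from each of its members, and its \emph{value} is the total boost of these arcs. A \emph{signal} is an ordered pair of rails, and its value is the difference of their values.

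\textbf{The first layer}: Layer $0$ has nodes $g$ and $o$ with base $a_0$, and a node $e$ with base $a_0+1/2$. The node $g$ is selected with support $a_0+1-\theta$, and afterwards the free voter's coins are all on $p^*$. Let $x_0$ be the signal (four copies of $e$, four copies of $g$), and let $y_0$ be the signal (four copies of $g$, four copies of $o$). Then $x_0+y_0>0$, we have $x_0=0$ at $\theta=1/2$, and $y_0=0$ at $\theta=1$.

\textbf{Products}: Take two signals, possibly equal, with values $x$ and $y$. For each of the four ways of choosing one rail from each signal, add a node to the next layer and connect both chosen rails to it. These nodes are selected with supports $w$, $w+x$, $w+y$, and $w+x+y$, for some $w$. Call the second and third nodes the \emph{positive pair}, and the other two the \emph{negative pair}. The total boost of the positive pair, minus that of the negative pair, is
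\[
\kappa q\Big(\frac1w+\frac1{w+x+y}-\frac1{w+x}-\frac1{w+y}\Big)
=\frac{\kappa q\,(2w+x+y)}{w(w+x)(w+y)(w+x+y)}\cdot xy,
\]
which is a positive multiple of $xy$.

For $0\le t<d$, layer $t+1$ consists of the twelve nodes for the products $x_tx_t$, $y_ty_t$, and $x_ty_t$. The first rail of $x_{t+1}$ consists of the positive pair of $x_tx_t$ and the negative pair of $y_ty_t$. Its second rail consists of the other two pairs of these products. The rails of $y_{t+1}$ are two copies of the positive pair and two copies of the negative pair of $x_ty_t$. Thus,
\[
x_{t+1}=\lambda_1x_t^2-\lambda_2y_t^2,\qquad y_{t+1}=\lambda_3x_ty_t,
\]
where $\lambda_1,\lambda_2,\lambda_3$ are positive continuous functions of $\theta$. By induction, $(x_t,y_t)$ is never $(0,0)$.

\textbf{Counting sign changes}: We claim that there are $2^t+1$ increasing values of $\theta$ at which $(x_t,y_t)$ lies alternately on the two coordinate axes. For $t=0$ these are $1/2$ and $1$. At the values for $t$ we have $y_{t+1}=0$, and $x_{t+1}$ alternates in sign. So $x_{t+1}$ vanishes between any two consecutive ones, which proves the claim for $t+1$. In particular, $x_d$ is nonzero and alternates in sign at $2^{d-1}+1$ values of $\theta$. By continuity we can take these values to be rational.

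The last layer has two nodes $T$ and $T'$ and an arc $T\to T'$. We connect the first rail of $x_d$ to $T$ and the second to $T'$. The order is topological if $x_d>0$, and it is not if $x_d<0$. The network has $12d+5$ nodes and $96d+9\le q/200$ arcs, so Lemma~\ref{lem:order} completes the proof.
\end{proof}

\section{Conclusion}

We determined, up to rational equivalence, which sets of ballots can be the winning set of a single voter under the CSTV rules. Our results lead to the following observations:
\begin{itemize}
\item Proportional surplus transfers alone make these sets arbitrary. Changing the procedure used when no project is eligible, or the postprocedure, does not affect our constructions.
\item It matters whether coins are divisible into real or only into rational parts. In elections of bounded size, the voter's problem is solvable in polynomial time in the first case and, by~\cite{bb}, undecidable in the second.
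\item The failure of support monotonicity can repeat exponentially often within a single ballot.
\end{itemize}
These are worst-case statements about exact counts in large artificial elections. They suggest the following directions.

\paragraph{Robust ballots}
The winning sets in Theorem~\ref{thm:main}(b) have empty interior in the simplex. This is necessary for undecidability, since a set with an interior point contains a rational one. Is it still $\exists\R$-hard to decide whether a winning set has an interior point?

\paragraph{Other transfers}
Skowron et al.\ also mention splitting the cost of a project as equally as possible among its supporters. Our constructions rely on the rate in~\eqref{eq:rate} and do not apply to that scheme. It would be interesting to describe its winning sets.

\paragraph{Small elections}
The constant in Corollary~\ref{cor:rat} is very large. What is the least number of projects for which a voter may need an irrational ballot?

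\end{document}
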